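\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\newtheorem{rmrk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\e}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal vaccine rollouts chatter in an age-structured SIR model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the number of deaths in an SIR epidemic with several age classes, when only a limited number of doses can be given per unit of time. Suppose that contacts are assortative and that the cheapest way to herd immunity involves at least two classes. We prove that, for almost every initial population, if the campaign is slow and starts early enough, then every optimal strategy switches infinitely many times between two classes in finite time, after which it splits the doses between them. This is Fuller's phenomenon. It is obtained for the global minimizers of the nonlinear problem, with any number of classes and any fatality ratios.

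We also find the optimal strategy at leading order and the largest initial outbreak that can be contained, and we show that priority lists lose an exponential factor. For two classes and small outbreaks, the sign of the determinant of the contact matrix decides whether chattering can occur.
\end{abstract}

\section{Introduction}

\subsection{The SIR model with a limited vaccination capacity}

Since the work of Kermack and McKendrick \cite{KM}, epidemics have been described by following individuals as they pass from the \emph{susceptible} to the \emph{infectious} and then to the \emph{removed} state. Almeida, Ducasse and Paparelli \cite{ADP} recently used an age-structured model of this type to ask when, and to whom, a limited stock of vaccines should be given. They proved that nothing beats giving all the doses at the initial time. For a particular contact kernel, they also showed that whole age classes should be covered, in the order given by an explicit index.

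An actual campaign takes months, because only so many doses can be given each day. The usual practice is then to follow a priority list, one class after the other. In this paper we add such a capacity constraint to the problem of \cite{ADP}, and we ask what the optimal strategies become.

We work with $n\geq2$ age classes, that is, with the system
\begin{equation}\label{syst}
\begin{cases}
\dot S_i=-S_i\lambda_i-\nu_i,\\
\dot I_i=S_i\lambda_i-\mu_iI_i,
\end{cases}
\qquad \lambda_i=\sum_{j=1}^n\beta_{ij}I_j,\qquad i=1,\dots,n.
\end{equation}
This is the model of \cite{ADP} with coefficients that are constant on each class. The transmission rates $\beta_{ij}>0$ form the \emph{contact matrix} $B$. The $\mu_i>0$ are the removal rates, and $\nu_i(t)\geq0$ is the number of doses given to class $i$ per unit of time. The initial data satisfy $S^0>0$, $I^0\geq0$ and $I^0\neq0$.

Products, quotients, exponentials and inequalities of vectors are understood componentwise. We write $|\cdot|$ for the $\ell^1$ norm, $(e_i)$ for the canonical basis, $\one=(1,\dots,1)$ and $\pa_i=\pa/\pa S_i$.

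\subsection{Known results on vaccine allocation}

With a single class, the optimal strategy is to vaccinate at full capacity from the start \cite{MW,Beh}. With several classes, Penn and Donnelly \cite{PD} proved that a maximal effort remains optimal, which leaves open how to divide it. Moschen and Aronna \cite{MA} studied weekly deliveries with a separate bound on the vaccination rate of each group. In that setting there are no singular arcs, and each control switches at most once a week. When the groups compete for a common daily supply, computations indicate that switching policies can beat every priority list \cite{HMV}.

The static problem of minimizing the reproduction number is better understood. Its convexity properties were studied by Friedland \cite{Fri} and by Hill and Longini \cite{HL}. Wallinga, van Boven and Lipsitch \cite{WBL} proposed giving each new dose to the class where it lowers the reproduction number most. Delmas, Dronnier and Zitt \cite{DDZ} showed that greedy allocations are optimal for some assortative matrices, and that they can fail otherwise.

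The behavior we find was discovered by Fuller \cite{Ful} in a model problem: the controls that minimize $\int x^2$ subject to $|\ddot x|\leq1$ switch infinitely many times in finite time. Kupka \cite{Kup} and Zelikin and Borisov \cite{ZB} showed that this \emph{chattering} is a stable local feature of Pontryagin's equations near singular arcs of order two. It occurs for instance in models of cancer therapy \cite{LS}. To our knowledge, it has not been established for vaccine allocation. The local theory does not say whether the minimizers of a nonconvex problem, started from given data, ever reach such an arc, and most of our work goes into this point.

\subsection{Optimizing the rollout}

{\bf The Optimal Rollout Problem.} A stock of $K$ doses is administered at a rate of at most $\rho$ during the period $[0,T]$, where $T=K/\rho$. The admissible strategies are
$$
\V=\{\nu:\R^+\to\R^n\text{ measurable}\ :\ \nu\geq0,\ |\nu|\leq\rho,\ \nu=0\text{ after }T,\ S\geq0\}.
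$$
Let $w_i>0$ be the fatality ratio of class $i$. The problem is
\begin{equation}\label{ORP}
\text{(ORP)}\qquad\boxed{\ \text{Minimize}\quad J(\nu)=\sum_{i=1}^nw_i\int_0^\infty S_i\lambda_i\di t\quad\text{over }\nu\in\V.\ }
\end{equation}
The objective of \cite{ADP} corresponds to $w=\one$.

We say that $\nu$ \emph{has $k$ phases} if $[0,T]$ can be cut into at most $k$ intervals, on each of which at most one class receives doses. A priority list has $n$ phases. We say that $\nu$ \emph{chatters} between the classes $i\neq j$ at time $t_*$ if there are times $t_1<t_2<\cdots$ converging to $t_*$ such that, for all $l\geq 1$,
$$
\nu=\rho e_i\ \text{ a.e. on }(t_{2l-1},t_{2l}),\qquad \nu=\rho e_j\ \text{ a.e. on }(t_{2l},t_{2l+1}).
$$

\noindent{\bf The Growth Rate Problem.} The equation for $I$ reads $\dot I=L(S)I$, where
$$
L(S)=\diag(S)B-\diag(\mu).
$$
Let $r(S)$ be the principal eigenvalue of $L(S)$, that is, its largest real eigenvalue. Herd immunity means that $r(S)\leq0$. Given $\tau$ doses, we shall compare \eqref{ORP} with the static problem
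\begin{equation}\label{GRP}
\text{(GRP)}\qquad\boxed{\ \text{Minimize}\quad r(S)\quad\text{subject to}\quad 0\leq S\leq S^0,\quad |S^0-S|\leq\tau.\ }
\end{equation}

\subsection{Assumptions and main results}

Our first assumption says that contacts are reciprocal and assortative.

\begin{itemize}
\item[\bf A.1] The $\mu_i$ have a common value $\mu_0$, and $\beta_{ij}=a_i\Gamma_{ij}/a_j$ with $a_i>0$ and $\Gamma$ symmetric and invertible. The matrix $A=\Gamma^{-1}$ has nonpositive off-diagonal entries and positive row sums.
\end{itemize}
The condition on $B$ holds for uniform mixing with extra contacts inside each class ($\Gamma$ is a positive constant matrix plus any positive diagonal matrix). It holds for $\Gamma_{ij}=e^{-|x_i-x_j|/\sigma}$, where the $x_i$ are distinct ages. For $n=2$ it means that $\min(\beta_{11},\beta_{22})>\sqrt{\beta_{12}\beta_{21}}$.

We begin with an auxiliary result, which says that the solutions of (GRP) are nested.

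\begin{thrm}\label{th static}
Assume A.1 and let $N=|S^0|$. For $0\leq\tau<N$, problem \eqref{GRP} has a unique solution $S^\star(\tau)$. It is positive, nonincreasing in $\tau$, and $|S^\star(\tau)|=N-\tau$. The function $r(S^\star(\tau))$ decreases strictly to $-\mu_0$.

For each $i$ there is $\tau_i\in[0,N)$ such that $S^\star_i=S^0_i$ on $[0,\tau_i]$ and $S_i^\star$ decreases strictly afterwards. Moreover,
\begin{equation}\label{greedy}
\pa_ir(S^\star(\tau))=\max_j\pa_jr(S^\star(\tau))\quad\Longleftrightarrow\quad\tau\geq\tau_i.
\end{equation}
Number the classes so that $0=\tau_1\leq\tau_2\leq\cdots$, with $\tau_3=N$ if $n=2$. Then $\tau_1<\tau_2<\tau_3$ for almost every $S^0$.
\end{thrm}

We keep this numbering. Let $\tau_c$ be the least $\tau$ such that $r(S^\star(\tau))\leq0$, and set
$$
\kappa=\int_0^{\tau_c}r(S^\star(\tau))\di\tau,\qquad\bar\tau=\min(\tau_3,\tau_c).
$$
Our other two assumptions are the following.
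\begin{itemize}
\item[\bf A.2] $\tau_2<\tau_c<K$: the cheapest allocation giving herd immunity involves at least two classes, and the stock exceeds its cost.
\item[\bf A.3] $\tau_1<\tau_2<\tau_3$, which is the case for almost every $S^0$.
\end{itemize}

We consider small $\rho$, which means that the campaign lasts for many generations of infection. The next result solves (ORP) at leading order.

\begin{thrm}\label{th leading}
Assume A.1 and A.2, and let $I^0$ depend on $\rho$.
\begin{itemize}
\item[(i)] If $\limsup_{\rho\to0}\rho\ln|I^0|\leq-\kappa$, then $\min J\to0$ and $\min J=|I^0|e^{(\kappa+o(1))/\rho}$. Along optimal strategies, $S(\tau/\rho)\to S^\star(\tau)$ uniformly on $[0,\tau_c]$.
\item[(ii)] If $\liminf_{\rho\to0}\rho\ln|I^0|>-\kappa$, then $\liminf_{\rho\to 0}\min J>0$.
\item[(iii)] For each $k$ there is $\delta>0$ such that, for $\rho\leq\delta$ and all $I^0$, every strategy with $k$ phases satisfies $J\geq\min\{\delta,\,|I^0|e^{(\kappa+\delta)/\rho}\}$.
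\end{itemize}
\end{thrm}

In particular, take $k=n$ and $|I^0|=e^{-(\kappa+\delta)/\rho}$. The optimal number of deaths is then exponentially small, whereas every priority list leads to at least $\delta$ deaths.

Theorem \ref{th leading} suggests that one should vaccinate class $1$, and begin to share the doses with class $2$ around time $\tau_2/\rho$. Our main result is that the optimal strategies do share the doses, and that they get there through infinitely many switches.

\begin{thrm}\label{th main}
Fix reference parameters $(B,\mu,w,S^0,K)$ satisfying A.1--A.3, and a small $\eta>0$. There is $\e>0$ with the following property. For all parameters within distance $\e$ of the reference ones, and whenever
$$
0<\rho\leq\e,\qquad 0<|I^0|\leq e^{-(\kappa-\e)/\rho},
$$
every solution $\nu$ of \eqref{ORP} behaves as follows, up to a null set of times.
\begin{itemize}
\item[(i)] For $\eta\leq\rho t\leq\tau_2-\eta$, we have $\nu(t)=\rho e_1$.
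\item[(ii)] The strategy $\nu$ chatters between classes $1$ and $2$ at a time $t_*$ with $|\rho t_*-\tau_2|\leq\eta$.
\item[(iii)] On $[t_*,(\bar\tau-\eta)/\rho]$, the strategy $\nu$ is continuous, $\nu_1>0$, $\nu_2>0$ and $\nu_1+\nu_2=\rho$.
\end{itemize}
\end{thrm}

Here $\kappa,\tau_2,\bar\tau$ are those of the reference parameters. The nearby parameters need not satisfy A.1. Chattering therefore occurs on an open set of data, which contains non-reciprocal contacts and unequal removal rates. By Theorem \ref{th leading}(ii), the result also covers epidemics whose size does not tend to zero with $\rho$.

\begin{rmrk}
The link with Fuller's problem can be seen as follows. Under assortative mixing, the epidemic grows most slowly when the infections are suitably balanced between the two classes, and an imbalance $x$ costs about $x^2$. The susceptible populations determine $\dot x$, and the doses determine their derivatives. The planner thus controls $\ddot x$, with a bounded force.
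\end{rmrk}

Our last result shows that assortativity is the cause of the phenomenon. Its first part concerns the kernels for which the static problem is solved in \cite{ADP}.

\begin{thrm}\label{th det}
Assume only that the $\mu_i$ have a common value $\mu_0$.
\begin{itemize}
\item[(i)] If $\beta_{ij}=\beta_j$ and the pairs $(\beta_j,w_j)$ are distinct, then every optimal strategy has $2n-1$ phases, whatever the other data.
\item[(ii)] If $n=2$ and $\det B<0$, there is $\e=\e(B,\mu_0)>0$ such that, whatever the other data, every optimal strategy for which $|I^0|+\int_0^\infty|S\lambda|\leq\e$ has finitely many phases.
\item[(iii)] If $n=2$ and $\det B>0$, there are data $w,S^0,I^0,K,\rho$ for which every optimal strategy chatters, with $|I^0|+\int_0^\infty|S\lambda|$ arbitrarily small.
\end{itemize}
\end{thrm}

\begin{rmrk}
The exponential gain over priority lists comes from sharing the doses. The strategy that simply follows $S^\star$ already attains the exponent in Theorem \ref{th leading}(i). We do not quantify $\e$ in Theorem \ref{th main}, and we do not describe the fine structure of the optimal strategies once a third class enters.
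\end{rmrk}

\section{Proofs of the results}

The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Existence of minimizers and optimality conditions}

Let $\Lambda(t)=\int_t^\infty\lambda$. Adding the two equations in \eqref{syst} shows that $I$ is integrable and tends to zero, and that
\begin{equation}\label{Lambda}
\Lambda(t)=B\Big(\mu^{-1}\Big(I(t)+\int_t^\infty S\lambda\Big)\Big).
\end{equation}
In the next statement, $p_i$ is the marginal cost of a susceptible individual of class $i$, and $q_i$ is that of an infection.

\begin{prop}\label{prop pmp}
Problem \eqref{ORP} has a solution. For each solution, every Pontryagin multiplier is normal and yields Lipschitz functions $p,q:[0,T]\to\R^n$ such that, with $z=q-p$,
\begin{equation}\label{adj}
\dot p=-\lambda z,\qquad\dot q=\mu(q-w)-B^T(Sz).
\end{equation}
They have the following properties.
\begin{itemize}
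\item[(a)] The function $q$ is nonincreasing, $q\geq w$, $z\geq e^{-\Lambda}q$, and $p_i(t)>0$ whenever $S_i(t)>0$.
\item[(b)] For a.e. $t\in[0,T]$ with $S(t)\neq0$, we have $|\nu|=\rho$, and $\nu_i=0$ unless $p_i=\max_jp_j$.
\end{itemize}
\end{prop}

\begin{proof}
{\em Step 1. The cost after the campaign.}
In this step $S,I,\Lambda$ are evaluated at $T$. The vector of later infections is $X=S(1-e^{-\Lambda})$. By \eqref{Lambda}, $\Lambda$ is a positive fixed point of
$$
F(y)=B\big(\mu^{-1}(I+S(1-e^{-y}))\big).
$$
This map is nondecreasing, and $F(sy)>sF(y)$ for $0<s<1$. If $y,y'$ were positive fixed points with $s=\min y_i'/y_i<1$, we would get $y'\geq F(sy)>sy$, which is absurd. So the positive fixed point is unique.

Since $F'(\Lambda)\Lambda<\Lambda$, the nonnegative matrix $F'(\Lambda)$ has spectral radius less than one. Hence $X$ is locally the restriction of a smooth function of $(S,I)$. For the same reason, the equation
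$$
\hat q=w+\mu^{-1}B^T(Se^{-\Lambda}\hat q)
$$
has a unique solution, and $\hat q\geq w$. Taking the scalar product of $\hat q$ with
$\mathrm dX=(1-e^{-\Lambda})\mathrm dS+Se^{-\Lambda}B(\mu^{-1}(\mathrm dI+\mathrm dX))$, we find
$$
w\cdot\mathrm dX=\big(\hat q(1-e^{-\Lambda})\big)\cdot\mathrm dS+(\hat q-w)\cdot\mathrm dI.
$$

{\em Step 2. The maximum principle.}
The function $S_ie^{\int_0^t\lambda_i}$ is nonincreasing, so the constraint $S\geq0$ is equivalent to $S(T)\geq0$. We thus have a problem on $[0,T]$, affine in $\nu$, with a smooth terminal cost and terminal inequality constraints. A minimizer exists by weak-$*$ compactness.

Pontryagin's principle gives $\xi_0\geq0$ and $\xi\in\R^n_+$, not both zero, with $\xi S(T)=0$. Denote the adjoint variables of $S$ and $I$ by $p$ and $q-\xi_0w$. Then \eqref{adj} holds with $\xi_0w$ in place of $w$, the control maximizes $p\cdot\nu$, and
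$$
q(T)=\xi_0\hat q,\qquad p(T)=\xi_0\hat q(1-e^{-\Lambda(T)})-\xi.
$$
If $S_i$ first vanishes at a time $s_i$, then class $i$ receives doses in every left neighborhood of $s_i$. Therefore $p_i(s_i)\geq0$.

Suppose that $\xi_0=0$. Among the classes with $\xi_i>0$, take one for which $s_i$ is largest. On $[s_i,T]$ the solution of the adjoint system is $q=0$, $p=-\xi e^{-\int_t^T\lambda}$. This gives $p_i(s_i)<0$, a contradiction. We may therefore take $\xi_0=1$.

{\em Step 3. Signs.}
Let $h=-\dot q$. From \eqref{syst} and \eqref{adj} we get $\frac{\mathrm d}{\mathrm dt}(Sz)=-Sh-\nu z$, and then
\begin{equation}\label{hz}
-\dot h=-\mu h+B^T(Sh+\nu z),\qquad-\dot z=h-\lambda z.
\end{equation}
This linear system is cooperative backward in time. We have $z(T)>0$, and $h(T)=0$ because $\xi S(T)=0$. Hence $h\geq0$ and $z>0$. It follows that $q\geq\hat q\geq w$ and that each $p_i$ decreases strictly. The function $e^\Lambda z-q$ has derivative $-(e^\Lambda-1)h\leq0$ and is nonnegative at $T$, so it is nonnegative.

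Finally, either $S_i(T)>0$ and $p_i(T)>0$, or $p_i(s_i)\geq0$. In both cases $p_i>0$ as long as $S_i>0$. This proves (a), and (b) follows from the maximization of $p\cdot\nu$.
\end{proof}

We now show that the choice between two classes first affects $p_1-p_2$ in its fourth derivative. Fix a constant $\omega>0$, and define the matrices
$$
Z=Iz^T/\omega,\qquad Y=I(p-w)^T/\omega,\qquad L_i=\pa_iL=e_ie_i^TB,\qquad D=L_1-L_2.
$$
With $[\cdot,\cdot]$ denoting the commutator, we have
\begin{equation}\label{ZY}
\dot Z=[L,Z]+Y\diag\mu+Z\diag\lambda,\qquad\dot Y=LY-Z\diag\lambda,\qquad\dot p_i=-\omega\tr(L_iZ).
\end{equation}
Thus $\Xi=(S,I,Z,Y)$ solves a closed polynomial system. Let $\mathcal L$ be the derivative along this system when $\nu=0$, and let $\varphi=-\tr(DZ)$.

\begin{lem}\label{lem order}
On an interval where $\nu=\rho(ue_1+(1-u)e_2)$, the function $\psi=(p_1-p_2)/(\omega\rho)$ belongs to $W^{4,\infty}$ and satisfies
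\begin{equation}\label{four}
\psi^{(4)}=\alpha-Qu,\qquad\alpha=\rho^{-1}\mathcal L^3\varphi-\mathcal L\pa_2\mathcal L\varphi-\pa_2\mathcal L^2\varphi,\qquad Q=(\pa_1-\pa_2)\mathcal L^2\varphi.
\end{equation}
On the subspace $\{I=0,\ Y=0\}$, we have
\begin{equation}\label{lin}
\mathcal L^3\varphi=-\tr(D[L,[L,[L,Z]]]),\qquad Q=-\tr(D[L,[D,Z]]).
\end{equation}
\end{lem}

\begin{proof}
We have $\rho\dot\psi=\varphi$ and $\rho\ddot\psi=\mathcal L\varphi$. By \eqref{ZY}, $\mathcal L\varphi$ is affine in $S$ and
$$(\pa_1-\pa_2)\mathcal L\varphi=-\tr(D[D,Z])=0.$$
Hence $\rho\psi^{(3)}=\mathcal L^2\varphi-\rho\,\pa_2\mathcal L\varphi$, where the last term does not depend on $S$. One more derivative gives \eqref{four}. The subspace $\{I=0,Y=0\}$ is invariant, and on it $\mathcal LS=0$ and $\mathcal LZ=[L,Z]$. Since $\tr(D[D,\cdot])=0$, this gives \eqref{lin}.
\end{proof}

\subsection{The static problem}

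In this section A.1 holds. The matrix $A$ is symmetric and strictly diagonally dominant, hence positive definite. For $S\geq0$ we have
\begin{equation}\label{ray}
R(S):=r(S)+\mu_0=\max_{x\neq0}\frac{\sum_iS_ix_i^2}{x\cdot Ax}.
\end{equation}
The maximizers solve $Sx=R(S)Ax$. For $S>0$, they are the multiples of the Perron vector $x>0$ of $\Gamma\diag(S)$, and
\begin{equation}\label{grad}
\pa_ir(S)=\frac{x_i^2}{x\cdot Ax}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th static}]
{\em Step 1. Construction of the minimizers.}
Let $R^0=R(S^0)$, and let $x^0$ be the Perron vector for $S^0$, with $\max x^0_i=1$. For $0<R\leq R^0$, define a map on $[0,1]^n$ by
$$
F_R(x)_i=\min\Big\{1,\ \frac1{A_{ii}}\Big(\frac{S_i^0x_i}R-\sum_{j\neq i}A_{ij}x_j\Big)\Big\}.
$$
It is nondecreasing in $x$ and nonincreasing in $R$, and $F_{R^0}(x^0)=x^0$. Its iterates starting from $\one$ therefore decrease to a fixed point $x^R\geq x^0$, which is nonincreasing in $R$.

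Let $x\geq x^0$ be any fixed point of $F_R$, and let $\hat S=RAx/x$. If $x_i<1$, then $\hat S_i=S^0_i$. If $x_i=1$, then $0<R(A\one)_i\leq\hat S_i\leq S_i^0$. Since $\Gamma(\hat Sx)=Rx$, we have $R(\hat S)=R$. Now take $0\leq S\leq S^0$ with $|S|\geq|\hat S|$. Then
$$
\sum_i(S_i^0-S_i)x_i^2\leq|S^0-S|\leq|S^0-\hat S|=\sum_i(S_i^0-\hat S_i)x_i^2,
$$
so $R(S)\geq R$ by \eqref{ray}. In case of equality, $x$ is a maximizer in \eqref{ray}, so that $Sx=RAx$ and $S=\hat S$. Hence $\hat S$ is the unique solution of \eqref{GRP} for $\tau=N-|\hat S|$. The same comparison shows that all fixed points $x\geq x^0$ of $F_R$ give the same $\hat S$. We call it $S^R$.

{\em Step 2. Dependence on $R$.}
A limit of fixed points is a fixed point, so $S^R$ is continuous in $R$. It equals $S^0$ for $R=R^0$, and it tends to $0$ with $R$. Let $R'<R$. If $x_i^R<1$, then $S_i^R=S_i^0\geq S_i^{R'}$. If $x_i^R=1$, then $x_i^{R'}=1$ and $(Ax^{R'})_i\leq(Ax^R)_i$, so $S_i^{R'}<S_i^R$. The second case occurs for at least one $i$.

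We can thus use $\tau=N-|S^R|\in[0,N)$ as a parameter. The normalized Perron vector $x^R$ is continuous in $\tau$, and we define $\tau_i$ as the first $\tau$ for which $x_i^R=1$. The stated monotonicity properties follow, and \eqref{grad} gives \eqref{greedy}.

{\em Step 3. Ties.}
If $\tau_2=0$, then $S^0=RAx/x$ for some $R$ and some $x$ with $x_1=x_2=1$. These points form a smooth image of a set of dimension $n-1$. If $\tau_2=\tau_3$, then $S_i^0=R(Ax)_i/x_i$ for all $i\geq2$, with $x_1=x_2=x_3=1$. Then $(S_2^0,\dots,S_n^0)$ lies in a smooth image of a set of dimension $n-2$. For each numbering of the classes, both exceptional sets are null.
\end{proof}

We shall also need to know that vaccinating either of two tied classes moves the priority to the other. Let
$$\Delta=\pa_1r-\pa_2r.$$

\begin{lem}\label{lem trans}
If $S>0$ and $\Delta(S)=0$, then $\pa_1\Delta(S)>0>\pa_2\Delta(S)$.
\end{lem}

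\begin{proof}
Normalize the Perron vector by $x_1=1$. The matrix $R(S)A-\diag S$ is positive semidefinite, and its kernel is spanned by $x$. Deleting its first row and column gives a positive definite matrix $M$ with nonpositive off-diagonal entries. Such a matrix has a nonnegative inverse. Differentiating $Sx=R(S)Ax$ with respect to $S_1$ gives
$$
M(\pa_1x_j)_{j\geq2}=-\pa_1r\,\big((Ax)_j\big)_{j\geq2}<0.
$$
Hence $\pa_1x_2<0$. Since $x_2=1$, \eqref{grad} yields $\pa_1\Delta>0$. The other inequality follows by exchanging the two classes.
\end{proof}

\subsection{Slow campaigns at leading order}\label{sec slow}

In this section and the next, we consider a sequence of data, whose index we omit. Along it $\rho\to0$, and $(B,\mu,w,S^0,K)$ converges to reference parameters satisfying A.1 and A.2. The objects $S^\star,\tau_i,\tau_c,\kappa$ are those of the limit, whose growth rate is denoted by $\bar r$. Statements are meant for all sufficiently advanced terms of the sequence.

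\begin{prop}\label{prop slow}
(a) We have $\min J\leq|I^0|e^{(\kappa+o(1))/\rho}$. Moreover, $\min J\to0$ if
\begin{equation}\label{seed}
\limsup\rho\ln|I^0|\leq-\kappa.
\end{equation}
(b) Any strategies with $J\to0$ satisfy $J\geq|I^0|e^{(\kappa-o(1))/\rho}$. If they also satisfy $J\leq|I^0|e^{(\kappa+o(1))/\rho}$, then both $S(\tau/\rho)$ and $S^0-\int_0^{\tau/\rho}\nu$ converge to $S^\star(\tau)$, uniformly on $[0,\tau_c]$.
\end{prop}

\begin{proof}
{\em Step 1. Growth estimates.}
We have $\dot\lambda=B(S\lambda)-B(\mu I)$, and $B(\mu I)$ lies between $(\min\mu_i)\lambda$ and $(\max\mu_i)\lambda$. For any $S\geq0$, the matrix $B\diag(S)$ has a positive principal eigenvector whose components have ratios at most $\max\beta_{ij}/\min\beta_{ij}$. Also, each $\lambda_i$ is comparable to $|I|$. Since $S$ is nonincreasing, comparison with linear cooperative systems gives, for $s<t$ and any strategy,
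\begin{equation}\label{growth}
c\,e^{(\bar r(S(t))-o(1))(t-s)}\leq\frac{|I(t)|}{|I(s)|}\leq Ce^{(\bar r(S(s))+o(1))(t-s)}.
\end{equation}
Let $\bar S$ be continuous, and suppose that $S(\cdot/\rho)\leq\bar S+o(1)$ on $[0,\tau']$. We apply \eqref{growth} on a fixed partition of $[0,\tau']$, let $\rho\to 0$, and then refine the partition. This gives, uniformly for $\tau\leq\tau'$,
\begin{equation}\label{riemann}
\rho\ln\frac{|I(\tau/\rho)|}{|I^0|}\leq\int_0^\tau\bar r(\bar S)+o(1).
\end{equation}
If $S(\cdot/\rho)\to\bar S$ uniformly, the same argument gives equality.

{\em Step 2. Proof of (a).}
Fix $\tau'\in(\tau_c,\min(K,N))$. Take $\nu(t)=-\rho(S^\star)'(\rho t)$ for $\rho t\leq\tau'$ and $\nu=0$ afterwards, and stop vaccinating any class that becomes empty. Then $S(t)\leq S^\star(\min(\rho t,\tau'))+o(1)$. By \eqref{riemann}, $|I|\leq|I^0|e^{(\kappa+o(1))/\rho}$ up to time $\tau'/\rho$. By \eqref{growth}, $I$ then decays at a fixed exponential rate. This proves the upper bound.

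Assume \eqref{seed}, and let $X$ be a limit point of $\int_0^\infty S\lambda$ for this strategy. For $\tau<\tau_c$, \eqref{riemann} shows that the number of infections before time $\tau/\rho$ tends to zero. The later infections are at most $S(\tau/\rho)(1-e^{-\Lambda(0)})$. Using \eqref{Lambda}, and then letting $\tau\to\tau_c$, we obtain
$$
X\leq S^\star(\tau_c)\big(1-e^{-BX/\mu_0}\big),
$$
with the reference parameters. If $X\neq0$, this implies $L(S^\star(\tau_c))X>0$. Multiplying by the positive left eigenvector contradicts $\bar r(S^\star(\tau_c))=0$. Hence $J\to0$.

{\em Step 3. Proof of (b).}
Since $J\to0$, we have $S(t)=S^0-\int_0^t\nu+o(1)$ uniformly. Along subsequences, $S(\cdot/\rho)$ therefore converges uniformly on $[0,\tau_c]$ to a Lipschitz path $\bar S$. Each $\bar S(\tau)$ is admissible in \eqref{GRP}. By Theorem \ref{th static}, $\int_0^{\tau_c}\bar r(\bar S)\geq\kappa>0$, with equality only if $\bar S=S^\star$. As $|I|\leq|I^0|+CJ$, the equality case of \eqref{riemann} gives
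$$
\rho\ln(J/|I^0|)\geq\int_0^{\tau_c}\bar r(\bar S)-o(1).
$$
Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th leading}]
Parts (i) and (ii) follow at once from Proposition \ref{prop slow}. If (iii) failed, there would be a sequence of strategies with $k$ phases satisfying both hypotheses in (b). After extraction, their rescaled switching times converge. Then $[0,\tau_c]$ is a union of $k$ intervals, on each of which at most one component of $S^\star$ varies. But $S_1^\star$ and $S_2^\star$ both decrease strictly on $[\tau_2,\tau_c]$.
\end{proof}

\subsection{Chattering of the optimal strategies}

We now prove Theorem \ref{th main}. We shall first show that the rescaled switching function $\psi$ stays bounded over a long period. A blow-up argument then shows that it is small, and a differential inequality shows that it vanishes identically. Chattering takes place at the beginning of the interval where it vanishes.

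\subsubsection{Two lemmas on functions of one variable}

The first lemma is an energy argument in the spirit of Bernis's work on compactly supported solutions of fourth-order equations \cite{Ber}. Part (b) is a version of the classical obstruction to regular junctions of order two, see \cite{ZB}.

\begin{lem}\label{lem fuller}
Let $f\in W^{4,\infty}(-1,1)$ satisfy $|f^{(4)}|\leq C_0$ and $ff^{(4)}\leq-c_0|f|$, where $c_0>0$.
\begin{itemize}
\item[(a)] There is $\e=\e(c_0,C_0)>0$ such that $\sup|f|\leq\e$ implies $f(0)=0$.
\item[(b)] Suppose that $f$ vanishes identically on $[0,1)$, but on no left neighborhood of $0$. Then its zeros in $(-1,0)$ are simple and accumulate at $0$.
\end{itemize}
\end{lem}

The hypotheses are invariant under $f\mapsto s^{-4}f(s\,\cdot)$, so the lemma applies on intervals of any fixed length.

\begin{proof}
(a) Let $\sup|f|\leq\e\leq1$. The Landau--Kolmogorov inequality gives $|f'|\leq C\e^{3/4}$. Let $\chi\geq0$ be a smooth cutoff in $(-1,1)$, equal to $1$ on $[-\frac34,\frac34]$. Integrating by parts,
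$$
c_0\int\chi|f|\leq-\int\chi ff^{(4)}=-\int\chi(f'')^2+2\int\chi''(f')^2-\frac12\int\chi^{(4)}f^2\leq C\e^{3/2}.
$$
Let $M=\max_{[-1/2,1/2]}|f|$. The bound on $f'$ implies $\int\chi|f|\geq cM^2\e^{-3/4}$. Hence $M\leq C\e^{9/8}\leq\e/16$ if $\e$ is small. Thus $16f(\cdot/2)$ satisfies the same hypotheses as $f$. By induction, $|f(0)|\leq16^{-l}\e$ for all $l$.

(b) The function $E=f'f''-ff'''$ satisfies $E'\geq(f'')^2+c_0|f|$ and $E(0)=0$. So $E<0$ on $(-1,0)$, and the zeros of $f$ there are simple. Suppose that they do not accumulate at $0$, and that $f>0$, say, just before $0$. Then $f^{(4)}\leq-c_0$ there. Taylor's formula gives $f(t)=\frac16\int_t^0(s-t)^3f^{(4)}(s)\di s<0$, a contradiction.
\end{proof}

The second lemma concerns kernels of the form
\begin{equation}\label{G}
G(t)=\sum_{j=1}^lb_je^{-g_j|t|},\qquad l\geq1,\quad b_j>0,\quad0<g_1<\dots<g_l.
\end{equation}

\begin{lem}\label{lem conv}
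Let $v\in L^\infty(\R)$, and let $f''=G*v$ on $\R$.
\begin{itemize}
\item[(a)] If $f$ and $f'$ are bounded and $vf\geq c|f|$, then $f=0$ and $v=0$.
\item[(b)] If $f=0$ on $(0,\infty)$, then $v=\chi*v$ a.e. on $(0,\infty)$, for some $\chi\geq0$ with $\int\chi<1$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Choose the primitive $\sigma$ of $v$ such that $f'=G*\sigma$. Since $\sigma$ is Lipschitz, $G*\sigma-\sigma\int G$ is bounded, and so $\sigma$ is bounded. The functions $y_j=e^{-g_j|\cdot|}*\sigma$ and their derivatives are bounded, and $y_j''=g_j^2y_j-2g_j\sigma$. Therefore
$$
E=f\sigma+\sum_j\frac{b_j}{2g_j}y_jy_j'\qquad\text{satisfies}\qquad E'=fv+\sum_j\frac{b_j}{2g_j}\big(g_j^2y_j^2+(y_j')^2\big)\geq c|E|.
$$
A bounded function on $\R$ with $E'\geq c|E|$ is zero. Hence $f=0$ and $y_j=0$, and then $v=0$.

(b) We use a Wiener--Hopf factorization. The bilateral Laplace transform of $G$ is $\hat G(s)=\sum_j2b_jg_j/(g_j^2-s^2)$. This rational function has a zero $\gamma_j$ in each interval $(g_j,g_{j+1})$. Hence $\hat G=c_1\prod_{j<l}(\gamma_j^2-s^2)/\prod_{j\leq l}(g_j^2-s^2)$ with $c_1>0$, and
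\begin{equation}\label{WH}
\prod_{j<l}\frac{\gamma_j+s}{g_{j+1}+s}=\frac{g_1^2-s^2}{c_1}\Big(\prod_{j<l}\frac{g_{j+1}-s}{\gamma_j-s}\Big)\hat G(s).
\end{equation}
Because the zeros and poles interlace, all residues of the left-hand side are negative. It is therefore equal to $1-\hat\chi$, where $\chi\geq0$ is a sum of exponentials on $(0,\infty)$. Taking $s=0$ gives $\int\chi=1-\prod_{j<l}\gamma_j/g_{j+1}<1$.

The product on the right of \eqref{WH} is the transform of a finite measure $m$ supported in $(-\infty,0]$. Thus, in the sense of distributions,
$$v-\chi*v=c_1^{-1}(g_1^2-\pa_t^2)(m*f''),$$
and the right-hand side vanishes on $(0,\infty)$.
\end{proof}

\subsubsection{Estimates on the switching function}

If Theorem \ref{th main} were false, there would be a sequence as in Section \ref{sec slow}, satisfying A.3 and \eqref{seed}, together with optimal strategies that all violate its conclusion. We fix such a sequence. By Proposition \ref{prop slow}, $J\to0$ and $S(\cdot/\rho)\to S^\star$ on $[0,\tau_c]$.

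For $S>0$, let $\Pi(S)$ be the spectral projector of $L(S)$ associated with $r(S)$. It is smooth in $S$ and in the parameters, and $\pa_ir=\tr(L_i\Pi)$.

\begin{lem}\label{lem adiab}
Let $\omega$ be the value of $z\cdot I$ at time $\tau_2/\rho$. Uniformly for $\rho t$ in compact subsets of $(0,\tau_c)$,
$$
Z=\Pi(S)+O(\rho),\qquad|I|+|Y|=O(e^{-c/\rho}).
$$
\end{lem}

\begin{proof}
Fix $\tau''<\tau'<\tau_c$, both close to $\tau_c$, and let $t'=\tau'/\rho$. On $[0,t']$ we have $S\geq c$. By \eqref{riemann} and \eqref{seed}, we also have $|I|\leq e^{-c/\rho}$ there, and so $|\dot S|\leq C\rho$.

By \eqref{Lambda}, $\Lambda(0)\to0$. Proposition \ref{prop pmp}(a) gives $p>0$ and $(1-o(1))q\leq z\leq q$ on $[0,t']$. Hence, by \eqref{adj},
$$
-\dot q\geq L\big((1-o(1))S(t')\big)^Tq\qquad\text{on }[0,t'].
$$
The principal eigenvalue of this constant matrix tends to $\bar r(S^\star(\tau'))>0$. Multiplying by the associated positive eigenvector, we get $|q(t)|\geq c\,e^{c(t'-t)}|q(t')|$. On the other hand, since $q$ is nonincreasing,
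$$
w\leq q(t'),\qquad 0<p(t)=p(t')+\int_t^{t'}\lambda z\leq q(t')+Ct'e^{-c/\rho}q(t).
$$
It follows that $|p-w|\leq e^{-c/\rho}|z|$ on $[0,\tau''/\rho]$. On this interval we therefore have
$$
\dot I=L(S)I,\qquad-\dot z=L(S)^Tz-\mu(p-w)-\lambda z=\big(L(S)^T+O(e^{-c/\rho})\big)z.
$$

Over a time interval of length one, the propagator of the first equation is $e^{L(S)}+O(\rho)$, and its entries lie in $[c,C]$. By Birkhoff's theorem \cite{Bir}, it maps the nonnegative cone into a set of bounded diameter for Hilbert's projective metric, and it contracts this metric by a fixed factor. It moves the right principal direction of $L(S)$ by $O(\rho)$, and this direction itself varies by $O(\rho)$ per unit of time. Summing a geometric series, the direction of $I(t)$ is within $C(\rho+e^{-ct})$ of the principal one for $t\geq 1$.

The same argument, run backward from $\tau''/\rho$, applies to $z$ and the left principal direction. Thus $Z=(\tr Z)(\Pi(S)+O(\rho))$ and $|Y|\leq Ce^{-c/\rho}\tr Z$ for $\rho t$ in compact subsets of $(0,\tau'')$. Finally, \eqref{ZY} gives $\frac{\mathrm d}{\mathrm dt}\ln\tr Z=O(e^{-c/\rho})$, and $\tr Z=1$ at time $\tau_2/\rho$.
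\end{proof}

We next determine which classes are vaccinated. By Proposition \ref{prop slow}, class $1$ receives doses during every fixed subinterval of $(0,\tau_c)$ in the variable $\rho t$. The same holds for class $2$ in $(\tau_2,\tau_c)$. By Lemma \ref{lem adiab},
$$\dot p_i=-\omega\big(\pa_ir(S)+O(\rho)\big).$$
Let $j\geq2$. By \eqref{greedy}, $p_1-p_j$ decreases strictly while $\rho t$ stays in a compact subinterval of $(0,\min(\tau_j,\tau_c))$. It is nonnegative at some time in any fixed part of this subinterval, because class $1$ receives doses there. Applying this to a slightly longer subinterval, we find
\begin{equation}\label{exclude}
p_j<p_1\qquad\text{for $\rho t$ in any fixed compact subset of }(0,\min(\tau_j,\tau_c)).
\end{equation}
With Proposition \ref{prop pmp}(b), this proves conclusion (i) of Theorem \ref{th main}.

From now on we work in the window
$$
W=\{t:\ \tau_2-\eta\leq\rho t\leq\bar\tau-\eta/4\}.
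$$
By \eqref{exclude}, $\nu=\rho(ue_1+(1-u)e_2)$ on $W$, with $u=1$ where $\psi>0$ and $u=0$ where $\psi<0$. Decreasing $\eta$ only strengthens the theorem, so by Lemma \ref{lem trans} we may assume that $\pa_1\Delta(S)\geq c$ and $\pa_2\Delta(S)\leq-c$ on $W$.

Define $\delta=\Delta(S)/\rho$ and $\zeta=(Z-\Pi(S))/\rho$. By Lemma \ref{lem adiab} and \eqref{ZY}, $\zeta$ is bounded on $W$ and
\begin{align}
\dot\psi&=-\delta-\tr(D\zeta),&\dot\delta&=-u\,\pa_1\Delta-(1-u)\pa_2\Delta+o(1),\label{slow}\\
\ddot\psi&=-\tr(D[L,\zeta])+o(1),&\dot\zeta&=[L,\zeta]+u\,\pa_1\Pi+(1-u)\pa_2\Pi+o(1).\label{fast}
\end{align}
Moreover, $\Xi=(S,0,\Pi(S),0)+O(\rho)$ and $\dot\Xi=O(\rho)$. Since $[L,\Pi]=0$, Lemma \ref{lem order} gives
\begin{equation}\label{alphaQ}
|\alpha|+|\dot\alpha|\leq C,\qquad Q=-\tr(D[L,[D,\Pi]])+O(\rho)\qquad\text{on }W.
\end{equation}

Both classes receive doses in every fixed subinterval of $(\tau_2,\bar\tau-\eta/4)$, so $\psi$ vanishes somewhere in each of them. Let $t_-$ and $t_+$ be the first and last zeros of $\psi$ in $W$. Then $\rho t_+\to\bar\tau-\eta/4$ and $\limsup\rho t_-\leq\tau_2$.

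\begin{lem}\label{lem tube}
We have $|\psi|+|\dot\psi|\leq C$ on $[t_-,t_+]$, and $\rho t_-\to\tau_2$.
\end{lem}

\begin{proof}
By \eqref{slow}, $|\dot\psi+\delta|\leq M$ for some constant $M$. Also, $\dot\delta\leq-c$ where $\psi>0$, and $\dot\delta\geq c$ where $\psi<0$.

Suppose that $\delta(t)>M$ for some $t\in(t_-,t_+)$. If $\psi(t)\leq0$, then $\psi$ decreases and $\delta$ increases from $t$ to the end of $W$. This contradicts $\psi(t_+)=0$. If $\psi(t)>0$, then $\psi$ and $\delta$ both increase as time runs backward from $t$. This contradicts $\psi(t_-)=0$. The case $\delta(t)<-M$ is symmetric.

Hence $|\delta|\leq M$ and $|\dot\psi|\leq2M$ on $[t_-,t_+]$. A subinterval on which $\psi\neq0$ then has length at most $2M/c$, so $\psi$ is bounded. Finally, $\Delta(S(t_-))\to0$, whereas the limit of $\Delta(S(\tau/\rho))$ is positive for $\tau<\tau_2$ by \eqref{greedy}. Thus $\rho t_-\to\tau_2$.
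\end{proof}

\subsubsection{Blow-up and conclusion}

Let $t^\sharp=(\bar\tau-\eta/2)/\rho$.

\begin{lem}\label{lem blow}
Take any sequence of times $s\in[t_-,t^\sharp]$. Along a subsequence, the functions $\psi(s+\cdot)$, $\alpha(s+\cdot)$, $Q(s+\cdot)$ converge locally uniformly on $\R$, and $u(s+\cdot)$ converges weakly-$*$. Denote the limits by $\psi_\infty,\alpha_\infty,Q_\infty,u_\infty$.

Then $Q_\infty$ is a positive constant. There are $\theta\in(0,1)$ and a kernel $G$ of the form \eqref{G} such that, with $v=u_\infty-\theta$,
$$
\psi_\infty''=G*v,\qquad v\psi_\infty\geq\min(\theta,1-\theta)|\psi_\infty|,\qquad\psi_\infty^{(4)}=\alpha_\infty-Q_\infty u_\infty.
$$
\end{lem}

\begin{proof}
The distance from $s$ to the ends of $W$ tends to infinity. Compactness follows from Lemma \ref{lem tube}, \eqref{fast} and \eqref{alphaQ}. We may also assume that $\rho s\to\tau\in[\tau_2,\bar\tau)$ and that $\zeta(s+\cdot)$ converges locally uniformly to a bounded function, still denoted by $\zeta$. The limits solve \eqref{fast} without error terms. Their coefficients are those of the reference parameters, frozen at $S^\star(\tau)$.

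By A.1, conjugation by $\Gamma^{1/2}\diag(a)^{-1}$ makes $L$ and all the $L_i$ symmetric. We then use an orthonormal eigenbasis of $L$, indexed by $0,\dots,n-1$. Write the eigenvalues as $r-g_j$, with $g_0=0$ and $g_j>0$ for $j\geq1$. By first-order perturbation theory, the only nonzero entries of $\pa_i\Pi$ are
$$
(\pa_i\Pi)_{j0}=(\pa_i\Pi)_{0j}=(L_i)_{j0}/g_j,\qquad j\geq1.
$$
Let $f_j=D_{j0}u_\infty+(L_2)_{j0}$. The equation for $\zeta$ gives $\dot\zeta_{j0}=-g_j\zeta_{j0}+f_j/g_j$ and $\dot\zeta_{0j}=g_j\zeta_{0j}+f_j/g_j$. Since $\zeta$ is bounded on $\R$,
$$
[L,\zeta]_{j0}(t)=-\int_{-\infty}^te^{-g_j(t-t')}f_j(t')\di t',\qquad[L,\zeta]_{0j}(t)=-\int_t^\infty e^{-g_j(t'-t)}f_j(t')\di t'.
$$
The other entries solve $\dot\zeta_{jk}=[L,\zeta]_{jk}=(g_k-g_j)\zeta_{jk}$. They are bounded, so $[L,\zeta]_{jk}=0$. Using $\pa_i\Delta=\tr(D\pa_i\Pi)=2\sum_{j\geq1}D_{j0}(L_i)_{j0}/g_j$, we obtain
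$$
\psi_\infty''=G*u_\infty+\pa_2\Delta,\qquad G(t)=\sum_{j\geq1}D_{j0}^2e^{-g_j|t|},\qquad\int G=\pa_1\Delta-\pa_2\Delta.
$$
By Lemma \ref{lem trans}, $G\neq0$ and $\theta=-\pa_2\Delta/(\pa_1\Delta-\pa_2\Delta)$ lies in $(0,1)$. After dropping null terms and grouping equal exponents, $G$ has the form \eqref{G}. In the same basis, \eqref{alphaQ} gives $Q_\infty=2\sum_jg_jD_{j0}^2>0$.

Finally, $u_\infty=1$ where $\psi_\infty>0$ and $u_\infty=0$ where $\psi_\infty<0$. This gives the inequality. The last equation is the limit of \eqref{four}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th main}]
It remains to prove (ii) and (iii) along our sequence.

{\em Step 1. The switching function vanishes on a long interval.}
We claim that $\psi=0$ on $[t_-+C,t^\sharp]$ for some constant $C$. Otherwise, along a subsequence, there are times $s\leq t^\sharp$ with $s-t_-\to\infty$ and $\psi(s)\neq0$. We apply Lemma \ref{lem blow} to them. By Lemma \ref{lem tube}, $\psi_\infty$ and $\psi_\infty'$ are bounded on $\R$. Lemma \ref{lem conv}(a) gives $\psi_\infty=0$ and $u_\infty=\theta$, hence $\alpha_\infty=Q_\infty\theta$. Consequently, uniformly on $[s-1,s+1]$,
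$$
\psi=o(1),\qquad\psi^{(4)}=-Q_\infty(u-\theta)+o(1).
$$
In particular $\psi\psi^{(4)}\leq-c|\psi|$ there. Lemma \ref{lem fuller}(a) yields $\psi(s)=0$, a contradiction.

Let $t_*$ be the first time in $W$ such that $\psi=0$ on $[t_*,t^\sharp]$. Then $t_-\leq t_*\leq t_-+C$, so $\rho t_*\to\tau_2$.

{\em Step 2. The doses are shared from $t_*$ on.}
Take any times $s\in[t_*,(\bar\tau-\eta)/\rho]$, and apply Lemma \ref{lem blow} again. Now $\psi_\infty=0$ on $(0,\infty)$, so $\alpha_\infty=Q_\infty u_\infty$ there. Since $-\theta\leq v\leq1-\theta$, Lemma \ref{lem conv}(b) gives
$$
-\theta\int\chi\ \leq\ u_\infty-\theta\ \leq\ (1-\theta)\int\chi\qquad\text{a.e. on }(0,\infty).
$$
As $\int\chi<1$ and $\alpha_\infty$ is continuous, we get $0<\alpha_\infty(0)<Q_\infty$. The times $s$ were arbitrary, so
\begin{equation}\label{interior}
0<\alpha<Q\qquad\text{on the closed interval }[t_*,(\bar\tau-\eta)/\rho].
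\end{equation}
On this interval $u=\alpha/Q$ by \eqref{four}. This proves (iii).

{\em Step 3. The junction.}
By \eqref{interior} and continuity, $\alpha$ and $Q-\alpha$ are bounded below by a positive constant in a neighborhood of $t_*$. There we have $\psi\psi^{(4)}\leq-c|\psi|$. By the definition of $t_*$, Lemma \ref{lem fuller}(b) applies. The zeros of $\psi$ just before $t_*$ are therefore simple and form a sequence increasing to $t_*$. Between them, $u$ is alternately $1$ and $0$. This proves (ii).
\end{proof}

\subsection{The role of assortativity}

We finally prove Theorem \ref{th det}. Throughout this section, $\mu_i=\mu_0$ for all $i$.

\begin{proof}[Proof of Theorem \ref{th det}(i)]
All the $\lambda_i$ are equal to one scalar function $\lambda$. The equations for $\hat q$ and $q$ show that $q_j=w_j+\beta_j\bar q$ for a scalar function $\bar q$. Let $T_0$ be the first time when $S=0$, or $T$ if there is none. We have $\nu\cdot z>0$ a.e. on $[0,T_0]$, so \eqref{hz} shows that $\bar q$ decreases strictly there. For $i\neq j$,
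$$
\frac{\mathrm d}{\mathrm dt}\Big(e^{-\int_0^t\lambda}(p_i-p_j)\Big)=-\lambda e^{-\int_0^t\lambda}\big(w_i-w_j+(\beta_i-\beta_j)\bar q\big),
$$
and the right-hand side vanishes at most once. So $p_i-p_j$ has at most two zeros in $[0,T_0]$. The successive maximizers of $p$ therefore form a sequence on $n$ symbols with no equal neighbors and no subsequence $i,j,i,j$. Such a sequence has length at most $2n-1$ \cite{DS}. We conclude with Proposition \ref{prop pmp}(b).
\end{proof}

From now on $n=2$ and $\phi=p_1-p_2$. We work on $[0,T_1]$, where $T_1$ is the first time a class is empty, or $T$ if there is none. On this interval $\nu=\rho(u,1-u)$. After it, at most one class is vaccinated. Let
$$
m_i=\lambda_iz_i,\qquad F=\beta_{12}z_1\lambda_2-\beta_{21}z_2\lambda_1,\qquad V_i=\lambda_i\big(\mu_0(w_i-p_i)-m_i\big).
$$
From \eqref{syst} and \eqref{adj} we get $\dot m_1=S_2F-V_1$ and $\dot m_2=-S_1F-V_2$. Hence
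\begin{equation}\label{phi2}
\phi'=m_2-m_1,\qquad\phi''=V_1-V_2-|S|F.
\end{equation}
By Lemma \ref{lem order}, $\omega Q=\mathcal D\phi''$, where $\mathcal D=[\pa_1-\pa_2,\mathcal L]$ is the derivation given by
\begin{equation}\label{der}
\mathcal D\lambda_i=\beta_{i1}\lambda_1-\beta_{i2}\lambda_2,\quad\mathcal Dz_i=\beta_{2i}z_2-\beta_{1i}z_1,\quad\mathcal D|S|=\lambda_2-\lambda_1,\quad\mathcal Dp=0.
\end{equation}

\begin{lem}\label{lem sign}
Let $\det B\neq0$. There is $\e=\e(B,\mu_0)>0$ such that, if $|I^0|+\int_0^\infty|S\lambda|\leq\e$, then $Q$ has the strict sign of $\det B$ at every point of $[0,T_1]$ where $\phi'=\phi''=0$.
\end{lem}

\begin{proof}
At such a point, let $m=m_1=m_2$, $a=\beta_{12}\lambda_2/\lambda_1$ and $b=\beta_{21}\lambda_1/\lambda_2$. Then $F=m(a-b)$, $\mathcal Dm_i=-F$ and $\mathcal DF=m(4ab-(a+b)\tr B)$. Therefore
$$
\omega Q=|S|m\big((a+b)\tr B-4ab\big)+V_1(\beta_{11}-a)+V_2(\beta_{22}-b)+2F(\lambda_1-\lambda_2).
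$$
Subtracting $(\beta_{11}-\beta_{22})\phi''=0$, we obtain
$$
\omega Q=(\beta_{11}-b)(V_2+2|S|ma)+(\beta_{22}-a)(V_1+2|S|mb)+2F(\lambda_1-\lambda_2).
$$
Since $\beta_{11}-b=I_2\det B/\lambda_2$ and $\beta_{22}-a=I_1\det B/\lambda_1$, this reads
$$
\omega Q=\det B\sum_{(i,j)=(1,2),(2,1)}I_i\big(\mu_0w_i+2\beta_{ji}|S|z_j-\mu_0p_i-m\big)+2F(\lambda_1-\lambda_2).
$$
In the following estimates, the constants depend only on $B$ and $\mu_0$. We have $|I|+|\Lambda|\leq C\e$. Proposition \ref{prop pmp}(a) then gives $0\leq p\leq C\e q$, $m\leq C\e|q|$ and $|F(\lambda_1-\lambda_2)|\leq C\e|I||q|$. Because $m_1=m_2$, the numbers $z_1,z_2,q_1,q_2$ are comparable. Because $\dot q\leq0$, we have $\mu_0(q_i-w_i)\leq C|S|z_j$. Hence $\mu_0w_i+2\beta_{ji}|S|z_j\geq c|q|$, and the result follows for small $\e$.
\end{proof}

We shall use the generalized Legendre--Clebsch condition \cite{KKM,Kre}. In our setting it states the following: if an optimal control $u$ is smooth and takes values in $(0,1)$ on an interval, then the multipliers can be chosen so that $Q\geq0$ on that interval.

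\begin{proof}[Proof of Theorem \ref{th det}(ii)]
By compactness, it suffices to show that each point of $[0,T_1]$ has one-sided neighborhoods on which $u\equiv0$ or $u\equiv1$. Move the point to $t=0$. Reversing time does not change the form of \eqref{four}, so we only consider small $t>0$. We may assume that the zeros of $\phi$ accumulate at $0^+$. Then $\phi,\phi',\phi'',\phi'''$ vanish at $0$, and $Q(0)<0$ by Lemma \ref{lem sign}.

{\em Step 1. Comparison with a constant control.}
Write $\phi^{(4)}=uP+(1-u)M$, where $P,M$ are polynomials in $\Xi$ and $P(0)>M(0)$. Exchanging the classes replaces $(P,M)$ by $(-M,-P)$, so we may assume that $P(0)>0$.

Let $\bar\phi,\bar M$ be the analytic functions obtained by solving \eqref{syst} and \eqref{adj} with $u\equiv0$, from the same values at $0$. Let $U(t)=\int_0^tu$. By Gronwall's lemma, the two solutions differ by $O(U)$. Hence $(\phi-\bar\phi)^{(4)}=(P-M)u+O(U)$, and for small $t$,
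\begin{equation}\label{comp}
\phi'''\geq\bar\phi'''+cU,\qquad M=\bar M+O(U),\qquad M'=\bar M'+O(U)\ \text{ where }\phi<0.
\end{equation}
If $\bar M\geq0$ near $0^+$, then $\phi'''\geq cU$. As $\phi$ has zeros near $0^+$, this forces $u\equiv0$ there, and we are done. Otherwise, $\bar M=-\gamma t^k(1+O(t))$ for some $\gamma>0$ and some integer $k\geq0$.

{\em Step 2. If $t_1>0$ is a small zero of $\phi$, then $\phi=0$ on $[0,t_1]$.}
With $\phi^\pm=\max(\pm\phi,0)$, define
$$
H=\tfrac12(\phi'')^2-\phi'\phi'''+P\phi^+-M\phi^-,\qquad\Theta(s)=\int_0^s|M'|\phi^-.
$$
Then $H(0)=0$ and $H'=P'\phi^+-M'\phi^-$. Let $s\leq t_1$ be such that $\phi(s)\leq0$. On $[0,s]$ we have $H\leq Cs\max_{[0,s]}\phi^++\Theta(s)$. At a positive maximum of $\phi$ we have $H\geq c\phi^+$. Therefore
\begin{equation}\label{HTheta}
\max_{[0,s]}\phi^+\leq C\Theta(s),\qquad H(s)\leq(1+Cs)\Theta(s).
\end{equation}
By the first inequality, it is enough to prove that $\phi^-=0$ on $[0,t_1]$. Suppose not, and let $s\in(0,t_1)$ maximize $\phi^-(t)/\sqrt t$. Then $\phi'(s)=-\phi^-(s)/(2s)$, and $\phi^-(t)\leq\phi^-(s)\sqrt{t/s}$ for $t\leq s$. Using \eqref{comp}, we find
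\begin{align*}
\frac{H(s)}{\phi^-(s)}&\geq\frac{\phi'''(s)}{2s}-M(s)\geq\frac{2k+1}{2k+2}\,\gamma s^k-Cs^{k+1}+\Big(\frac c{2s}-C\Big)U(s),\\
\frac{\Theta(s)}{\phi^-(s)}&\leq\frac{2k}{2k+1}\,\gamma s^k+Cs^{k+1}+CsU(s).
\end{align*}
For small $t_1$, this contradicts the second inequality in \eqref{HTheta}.

{\em Step 3. Conclusion.}
On $[0,t_1]$ the control is given by the analytic feedback $u=M/(M-P)$, so it is analytic in $t$. Unless it is identically $0$ or $1$, it takes values in $(0,1)$ on a subinterval. There $\phi=0$ for every choice of multipliers, and so $Q<0$ by Lemma \ref{lem sign}. This contradicts the generalized Legendre--Clebsch condition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th det}(iii)]
{\em Step 1. Choice of the data.}
Let $\ell=B\one$, $a=\beta_{12}\ell_2/\ell_1$ and $b=\beta_{21}\ell_1/\ell_2$. The numbers $d_1=\beta_{11}-b=\det B/\ell_2$ and $d_2=\beta_{22}-a=\det B/\ell_1$ are positive. For large $T$, choose $s^0\in(T,CT)^2$ and $y^0\in\R$ such that
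$$
\mu_0(d_1s_1^0-d_2s_2^0)+a-b=0,\qquad\mu_0y^0-(a-b)|s^0|=1/T.
$$
We take
$$
S^0=\rho s^0,\qquad I^0=\rho^2\one,\qquad K=\rho T,\qquad w=\Big(\frac{1+\rho y^0}{\ell_1},\frac1{\ell_2}\Big),\qquad\omega=\rho^2,
$$
together with any optimal strategy. We first let $\rho\to0$ with $T$ fixed. Below, $c$ and $C$ do not depend on $T$.

{\em Step 2. The limit $\rho\to0$.}
The total number of infected individuals is $O(\rho^2)$, and no class is emptied. Define $s$ and $y$ by $s'=-(u,1-u)$ and $y'=d_1s_1-d_2s_2$, with initial values $s^0,y^0$. On $[0,T]$,
$$
S=\rho s+O(\rho^3),\qquad I=\rho^2e^{-\mu_0t}(\one+O(\rho)),\qquad z=w+O(\rho),\qquad p=O(\rho^2).
$$
The equation for $\lambda$ gives $(\ln(\lambda_1/\lambda_2))'=\rho y'+O(\rho^2)$, so $w_1\lambda_1/(w_2\lambda_2)=1+\rho y+O(\rho^2)$. Let $x=\mu_0y-(a-b)|s|$. By \eqref{phi2}, $\psi''=e^{-\mu_0t}x+O(\rho)$.

At time $T$, the ratios $\hat q_i/w_i$ and $\mu_0\Lambda_i/\lambda_i$ are within $CT\rho$ of $1$, and $|y|\leq CT^2$. The terminal conditions therefore give $|\psi(T)|+|\psi'(T)|\leq CT^2e^{-\mu_0T}+O(\rho)$. Passing to a subsequence, and keeping the same names for the limits, we obtain
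$$
\psi''=e^{-\mu_0t}x,\qquad x''=\mu_0\big(d_2-(d_1+d_2)u\big),\qquad x(0)=1/T,\quad x'(0)=0.
$$

We also need the limits of $\alpha$ and $Q$. By \eqref{phi2} and \eqref{der}, $Q\to\mu_0(d_1+d_2)e^{-\mu_0t}$ uniformly. The trajectory $\Xi$ is within $O(\rho)$, in $W^{1,\infty}(0,T)$, of $(0,0,Z_0,-Z_0)$, where $Z_0=e^{-\mu_0t}\one(1/\ell)^T$. The latter solves the system with $\nu=0$, and $\varphi$ vanishes along it, hence so does $\mathcal L^3\varphi$. Thus $\alpha$ is bounded in $W^{1,\infty}(0,T)$. By \eqref{four}, it converges uniformly to
$$\psi^{(4)}+Qu=e^{-\mu_0t}(\mu_0d_2-2\mu_0x'+\mu_0^2x).$$

{\em Step 3. Large $T$.}
For the limit functions, let $E=\psi'x-\psi x'$. Then $E'\geq e^{-\mu_0t}x^2+c|\psi|$. We have $|x|+|x'|\leq C(1+t^2)$, and hence $|\psi'(0)|\leq C$. So $E(0)$ and $E(T)$ tend to zero as $T\to\infty$. Since $x''$ and $\psi''$ are bounded, interpolation shows that $x$, $x'$ and $\psi$ tend to zero uniformly on $[0,2]$. These estimates do not depend on the subsequence.

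Take $T$ large and then $\rho$ small. For every optimal strategy, $\psi$ is then as small as we wish on $[0,2]$, and $c\leq\alpha\leq Q-c\leq C$ there. By Lemma \ref{lem fuller}(a), $\psi=0$ on $[\frac12,\frac32]$. But $\psi''(0)=1/T+O(\rho)\neq0$. The maximal interval containing $1$ on which $\psi$ vanishes therefore begins at a time $t_*>0$. By Lemma \ref{lem fuller}(b), the strategy chatters at $t_*$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ADP} L. Almeida, R. Ducasse and E. Paparelli, \emph{Optimizing vaccine allocation in an age-structured SIR model}, arXiv:2605.18256 (2026).
\bibitem{Beh} H. Behncke, \emph{Optimal control of deterministic epidemics}, Optimal Control Appl. Methods, 21 (2000).
\bibitem{Ber} F. Bernis, \emph{Compactness of the support in convex and nonconvex fourth order elasticity problems}, Nonlinear Anal., 6 (1982).
\bibitem{Bir} G. Birkhoff, \emph{Extensions of Jentzsch's theorem}, Trans. Amer. Math. Soc., 85 (1957).
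\bibitem{DS} H. Davenport and A. Schinzel, \emph{A combinatorial problem connected with differential equations}, Amer. J. Math., 87 (1965).
\bibitem{DDZ} J.-F. Delmas, D. Dronnier and P.-A. Zitt, \emph{Optimal vaccination: various (counter) intuitive examples}, arXiv:2112.08756 (2021).
\bibitem{Fri} S. Friedland, \emph{Convex spectral functions}, Linear Multilinear Algebra, 9 (1981).
\bibitem{Ful} A. T. Fuller, \emph{Relay control systems optimized for various performance criteria}, Proc. First IFAC Congress, Moscow, 1960.
\bibitem{HL} A. N. Hill and I. M. Longini, \emph{The critical vaccination fraction for heterogeneous epidemic models}, Math. Biosci., 181 (2003).
\bibitem{HMV} A. Holleran, S. E. Martonosi and M. Veatch, \emph{International vaccine allocation: an optimization framework}, arXiv:2303.05917 (2023).
\bibitem{KKM} H. J. Kelley, R. E. Kopp and H. G. Moyer, \emph{Singular extremals}, in Topics in Optimization, Academic Press, 1967.
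\bibitem{KM} W. O. Kermack and A. G. McKendrick, \emph{A contribution to the mathematical theory of epidemics}, Proc. Roy. Soc. London A, 115 (1927).
\bibitem{Kre} A. J. Krener, \emph{The high order maximal principle and its application to singular extremals}, SIAM J. Control Optim., 15 (1977).
\bibitem{Kup} I. A. K. Kupka, \emph{The ubiquity of Fuller's phenomenon}, in Nonlinear Controllability and Optimal Control, Dekker, 1990.
\bibitem{LS} U. Ledzewicz and H. Sch\"attler, \emph{Singular controls and chattering arcs in optimal control problems arising in biomedicine}, Control Cybernet., 38 (2009).
\bibitem{MW} R. Morton and K. H. Wickwire, \emph{On the optimal control of a deterministic epidemic}, Adv. Appl. Probab., 6 (1974).
\bibitem{MA} L. M. Moschen and M. S. Aronna, \emph{Bang-bang optimal control of vaccination in metapopulation epidemics with linear cost structures}, arXiv:2503.15154 (2025).
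\bibitem{PD} M. J. Penn and C. A. Donnelly, \emph{Optimality of maximal-effort vaccination}, Bull. Math. Biol., 85 (2023).
\bibitem{WBL} J. Wallinga, M. van Boven and M. Lipsitch, \emph{Optimizing infectious disease interventions during an emerging epidemic}, Proc. Natl. Acad. Sci. USA, 107 (2010).
\bibitem{ZB} M. I. Zelikin and V. F. Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, 1994.
\end{thebibliography}

\end{document}
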